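# Truth Inference and Matrix Recovery on Sparse Crowdsourcing Data: Optimal Error under Cell Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cell local differential privacy protects each answer of a crowd worker, including whether the answer exists. Sun et al. asked for a one-round mechanism whose error is insensitive to the sparsity of the answers. We determine how far this is possible. Suppose that each of $m$ workers answers at most $k$ tasks and each task receives at most $\ell\le k$ answers, in an arbitrary hidden pattern. In the sparse regime, the optimal error in recovering the answer matrix has squared $r$-th singular value of order
$$k\cdot\min\Big\{\ell,\ \varepsilon^{-1}\sqrt{(m/r)\log m},\ m/r\Big\}.$$
One round attains this for all $r$ at once, in polynomial time if $k\ge\varepsilon^2\ell^2$, and no interactive protocol does better. For truth inference, the relevant parameter is then the overlap $\tau$ between the workers of a task. When overlaps are comparable across tasks, on the order of $\log m/(\tau\varepsilon^2)$ answers per task are necessary and, in the polynomial-time range, sufficient. Averaging perturbed answers needs $\sqrt m/\varepsilon$.

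## I. Introduction

A crowd worker discloses her answers and also her choice of tasks. Sun, Dong, Wang, Yu and Qin [1] protect both with *cell local differential privacy* (cell LDP), under which a missing answer (NULL) is a private value. They seek a protocol in which the requester publishes a random matrix, each worker replies once, and accuracy does not deteriorate as the data become sparse.

Their matrix factorization (MF) mechanism does not satisfy cell LDP (Section V), and no private mechanism is accurate on all sparse data (Section VI). The question behind their paper therefore remains: what can be learned from an arbitrary sparse answer matrix whose NULLs are hidden? There are two obstacles.

**Challenge 1: noise from NULL cells.** A locally private sum over $m$ people has worst-case error of order $\sqrt m$ [2], [3]. A task with $\ell\ll\sqrt m$ answers is lost in the noise of the workers who skipped it.

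**Challenge 2: no model of participation.** The requester could discard that noise if it knew roughly who answered what. But this pattern is private, and it need not be random or of low rank.

**Contributions.** First, we find the minimax error of sparse matrix recovery under cell LDP along the spectrum, up to absolute constants (Theorem 1). The lower bound covers all interactive protocols. Second, we give a one-round, polynomial-time MF mechanism that attains this error when $k\ge\varepsilon^2\ell^2$. Third, we show that truth inference is governed by a clustering coefficient of the pattern (Theorems 5 and 7). When that coefficient is constant, the number of answers needed per task drops from $\sqrt m/\varepsilon$ to $\log m/\varepsilon^2$.

Sections II and III give the background and the main theorem. Section IV treats randomized response, Section V the MF mechanism, and Section VI the lower bounds. Section VII reviews related work and Section VIII concludes.

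## II. Background

| Symbol | Meaning |
|---|---|
| $m,\ n$ | numbers of workers and tasks |
| $k,\ \ell$ | bounds on the answers per worker and per task |
| $A$ | $m\times n$ zero-one participation matrix |
| $X$ | answer matrix, with entries in $[-1,1]$ and NULL written as $0$ |
| $M_i,\ M_{\cdot j}$ | row $i$ and column $j$ of a matrix $M$ |
| $\varepsilon,\ \lambda$ | privacy budget, and $\lambda=(\log m)/\varepsilon^2$ |

Throughout, $0<\varepsilon\le1$, $3\le m\le n$, $\ell\le m$ is a positive integer, and $mk=nℓ$. The letters $c,C$ denote positive absolute constants that may change between occurrences. The Euclidean norm is $|\cdot|$.

### A. Local Differential Privacy

**Definition 1** [1]. A mechanism satisfies $\varepsilon$-cell LDP if changing one cell of a worker's answer vector, possibly to or from NULL, changes the probability of any output event by a factor of at most $e^\varepsilon$.

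Randomized response $\mathrm{RR}_\varepsilon$ [4] maps $x\in[-1,1]$ to the random value $\pm\coth(\varepsilon/2)$ with mean $x$. Applied independently to each entry of $X$, or of $A$, it satisfies $\varepsilon$-cell LDP. Its outputs are at most $3/\varepsilon$ in absolute value.

### B. Truth Inference

Task $j$ has a truth $\mu_j\in[-1,1]$. Given $A$, the answers are independent, and each answer to task $j$ has mean $\mu_j$. Their distributions, and hence the worker qualities, are otherwise arbitrary and unknown. The loss is $\mathrm{MAE}=\frac1n\sum_j|\hat\mu_j-\mu_j|$.

Let $\mathcal T_i$ be the set of tasks of worker $i$. The *overlap* of task $j$ is
$$\tau_j=\frac{|A^\top A_{\cdot j}|^2}{k\ell^2}=\frac1{\ell^2}\sum_{i,i'\text{ answering }j}\frac{|\mathcal T_i\cap\mathcal T_{i'}|}{k}\in[0,1].$$
Its average $\bar\tau$ over tasks is a version of the bipartite clustering coefficient [5]. When workloads are comparable to $k$ and $\ell$, the overlap is of constant order if two workers of a task typically share a constant fraction of their tasks. This can hold however small the density $k/n$ is.

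### C. Matrix Factorization

Write $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$ for the singular values and $\|M\|_p^p=\sum_r\sigma_r(M)^p$ for the Schatten norms. The operator norm is $\|M\|$, the Frobenius norm is $\|M\|_F$, and $M_{(r)}$ is a best rank-$r$ approximation. We use two published facts.

**Fact 1** (Batson, Spielman, Srivastava [6]). Let $H=\sum_e v_ev_e^\top$ be a finite sum with $v_e\in\mathbb R^N$, and let $0<\eta<1$. There are weights $s_e\ge0$, at most $\lceil N/\eta^2\rceil$ of them nonzero, such that
$$(1-\eta)^2H\preceq\sum_es_ev_ev_e^\top\preceq(1+\eta)^2H.$$

**Fact 2** (McCarthy [7]). $\|E+D\|_4^4+\|E-D\|_4^4\le8(\|E\|_4^4+\|D\|_4^4)$.

The function $f(D)=\frac14\|D\|_4^4$ is convex, with gradient $DD^\top D$. Bounding $f((E+D)/2)$ below by the tangent at $D$ and applying Fact 2 gives
$$f(E)-f(D)-\langle DD^\top D,E-D\rangle\ \ge\ \tfrac1{32}\|E-D\|_4^4.\tag{1}$$

## III. Preliminaries

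### A. Crowdsourcing Framework

The workers and an untrusted data curator (DC) post finitely many public messages. A worker's message may depend on earlier messages, her own answers and her private coins. Hence the density of a transcript is a product of factors, each depending on the answers of at most one worker.

A protocol is *private* if its transcript satisfies Definition 1 for each worker, whatever the other workers' answers are. It has *one round* if DC publishes random coins and then all workers reply simultaneously.

### B. Problem Definition

Both $A$ and $X$ lie in the polytope
$$\mathcal P=\Big\{M\in[-1,1]^{m\times n}:\ \sum_j|M_{ij}|\le k\ \ \forall i,\quad\sum_i|M_{ij}|\le\ell\ \ \forall j\Big\}.$$

**Problem statement.** Design a private protocol that estimates an arbitrary $X\in\mathcal P$ with the smallest possible error spectrum, and use it to minimize MAE. Matrix recovery assumes no statistical model of the answers.

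A difference $D$ of two matrices in $\mathcal P$ has entries in $[-2,2]$, absolute row sums at most $2k$, and absolute column sums at most $2\ell$. Thus $\|D\|^2\le4k\ell$ by Schur's test, and $\|D\|_F^2\le4mk$. Consequently
$$\sigma_r(D)^2\le4k\min\{\ell,\ m/r\}.\tag{2}$$
This is the error of ignoring the data.

### C. The Results in a Nutshell

Define $\varphi_r=\min\{\ell,\ \sqrt{\lambda m/r},\ m/r\}$.

**Theorem 1.**

(a) *There is a private one-round protocol with output $\hat X\in\mathcal P$ such that, for every $X\in\mathcal P$, with probability at least $1-1/m$,*
$$\sigma_r(\hat X-X)^2\le Ck\varphi_r\quad\text{for all }r\le m.$$

(b) *If $k\ge\varepsilon^2\ell^2$, this is achieved in polynomial time, together with $\|\hat X-X\|_4^4\le Cmk^2\lambda$.*

(c) *Let $\ell^3\le m$, $k\ge\log m$ and $1\le r\le cm$. For every private protocol there is a zero-one $X\in\mathcal P$ such that $\sigma_r(\hat X-X)^2\ge ck\varphi_r$ with probability at least $0.4$.*

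The three parts are proved as Theorems 2, 4 and 6. The condition in (b) says that a worker gives many more answers than a task receives. The average workloads in both real datasets of [1] satisfy it.

**Corollary 1.** *On the event in (a), for every rank $r\le m$,*
$$\|X-\hat X_{(r)}\|_F^2\le\|X-X_{(r)}\|_F^2+Cmk\,(r\lambda/m)^{1/4}.$$

*Proof.* Put $D=\hat X-X$. As a function of $M$, the quantity $\|X-M\|_F^2$ equals $\|\hat X-M\|_F^2+2\langle D,M\rangle$ plus a constant. So the excess is at most $2\langle D,\hat X_{(r)}-X_{(r)}\rangle$. Both truncations have rank at most $r$ and Frobenius norm at most $\sqrt{mk}$. Also $\sum_{i\le r}\sigma_i(D)^2\le Ck\sqrt{\lambda mr}$. Von Neumann's trace inequality finishes the proof. ∎

Thus a single release gives factorizations of all ranks $r\ll m/\lambda$ whose excess loss is negligible compared with the answer budget $mk$.

**Corollary 2.** *Let $m\ge C$, $\lambda\le\ell\le m^{1/3}$, $k\ge\log m$ and $2<p<\infty$. If $p=4$, assume also $k\ge\varepsilon^2\ell^2$. Up to factors depending only on $p$, the smallest value of $\|\hat X-X\|_p^p$ that can be guaranteed with probability $2/3$ is*
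$$mk(k\ell)^{p/2-1}\cdot(\lambda/\ell)^{\min\{1,\ p/2-1\}}.$$

*Proof.* For the upper bound, sum (a) over $r$, or use (b) if $p=4$. For the lower bound, use $\|D\|_p^p\ge r\sigma_r(D)^p$ and (c). Take $r=\lfloor cm/\lambda\rfloor$ if $p\le4$, and $r=\lfloor cm\lambda/\ell^2\rfloor$ if $p>4$. ∎

The first factor is the bound for the trivial estimate $\hat X=0$. Recovery therefore becomes possible at $\ell\gg\lambda$ in every Schatten norm strictly between the Frobenius and operator norms. In those two norms it is impossible, by (c) with $r=\lfloor cm\rfloor$ and $r=1$.

## IV. Extension of an Existing LDP Approach

Let $Y=\mathrm{RR}_\varepsilon(X)$. The noise $Y-X$ has operator norm of order $\sqrt n/\varepsilon$, which can far exceed $\|X\|$. Nevertheless, an exhaustive decoder extracts the optimal estimate from $Y$. It uses sparse approximations as a net, in the spirit of [8], [9].

For $\ell^{-1/2}\le\eta<1$, put $q=\lceil2n/\eta^2\rceil$. Let $\mathcal N_\eta$ be the set of $m\times n$ matrices with at most $q$ nonzero entries, each a multiple of $\eta/m$ in $[-8\ell,8\ell]$.

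**Lemma 1.** *We have $\log|\mathcal N_\eta|\le Cn\eta^{-2}\log m$. For every difference $D$ of two matrices in $\mathcal P$, some $M\in\mathcal N_\eta$ satisfies $\|D-M\|\le13\eta\sqrt{k\ell}$.*

*Proof.* Since $q\ge n$, there are at most $(em)^q$ supports. Each entry has at most $m^C$ possible values. This gives the count.

Put $\alpha=(\ell/k)^{1/4}$, and for each cell define
$$v_{ij}=\sqrt{|D_{ij}|}\,\big(\alpha e_i+\alpha^{-1}\operatorname{sign}(D_{ij})\,e_{m+j}\big)\in\mathbb R^{m+n}.$$
The matrix $H=\sum v_{ij}v_{ij}^\top$ has off-diagonal block $D$, and $H\preceq2\operatorname{diag}(H)\preceq4\sqrt{k\ell}\,I$.

By Fact 1, the matrix $D'=(s_{ij}D_{ij})$ has at most $q$ nonzero entries and satisfies $\|D'-D\|\le3\eta\|H\|\le12\eta\sqrt{k\ell}$. Comparing diagonal entries in Fact 1 shows that its absolute column sums are at most $8\ell$.

Round the entries of $D'$ toward zero to multiples of $\eta/m$. This moves it by at most $(\eta/m)\sqrt{mn}=\eta\sqrt{k/\ell}$ in operator norm. ∎

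**Theorem 2.** *An estimate computed from $Y$ satisfies Theorem 1(a). On the same event, $\|\hat X-X\|_4^4\le Cmk^2\lambda\log(2\ell)$.*

*Proof.* By (2), it suffices to consider those $r$ for which $\eta_r^2:=\sqrt{\lambda m/r}/\ell<1$. For $M\in\mathcal N_{\eta_r}$, let $T_{r,M}=\sum_{i\le r}u_iv_i^\top$, where $(u_i,v_i)$ are leading singular vector pairs of $M$. This matrix has Frobenius norm $\sqrt r$ and nuclear norm $r$.

Hoeffding's inequality, Lemma 1 and a union bound give, with probability at least $1-1/m$,
$$|\langle Y-X,T_{r,M}\rangle|\le\beta_r:=C\sqrt{rn\lambda}/\eta_r\qquad\text{for all such }r,M.$$
DC outputs any $\hat X\in\mathcal P$ that satisfies these inequalities in place of $X$, or zero if there is none.

On this event, $D=\hat X-X$ satisfies $|\langle D,T_{r,M}\rangle|\le2\beta_r$. For the matrix $M$ supplied by Lemma 1,
$$\langle D,T_{r,M}\rangle\ge\sum_{i\le r}\sigma_i(M)-r\|D-M\|\ge r\big(\sigma_r(D)-26\eta_r\sqrt{k\ell}\big).$$
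Using $n\ell=mk$, we obtain
$$\sigma_r(D)^2\le C\Big(\eta_r^2k\ell+\frac{n\lambda}{r\eta_r^2}\Big)\le Ck\sqrt{\lambda m/r}.$$
For the last claim, sum $\sigma_r(D)^4$. Use $\varphi_r\le\ell$ for $r\le m/\ell^2$, and $\varphi_r^2\le\lambda m/r$ for the remaining $r$. ∎

## V. Matrix Factorization (MF) Perturbation

### A. The Mechanism

In [1], a worker receives a public matrix $V$ with columns $v_j$. She releases $u^\top V$, where $u$ minimizes $\sum_{j\in\mathcal T_i}(X_{ij}-u^\top v_j)^2+2u^\top\xi$ and $\xi$ is Laplace noise. This does not protect NULLs. Take $V=(1,\dots,1)$ and a worker with $t$ answers, all zero. Then $u=-\xi/t$, and the densities for $t$ and $t+1$ answers have an unbounded ratio.

We retain their public random matrix with columns of unit $\ell_1$ norm, but the worker releases $VX_i$ plus noise. Such sketches estimate inner products between workers [10], [11]. Because they are linear, DC can subtract its current estimate and obtain the Gram matrix $DD^\top$ of the residual $D$. Randomized response then gives an estimate of the gradient $DD^\top D$, which DC inverts by convex optimization.

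Set
$$T=\lceil\log_2\log_2(4\ell)\rceil,\qquad\varepsilon_t=2^{t-T-2}\varepsilon,\qquad\nu=\lceil C\log m\rceil,$$
$$b_t=2\nu/\varepsilon_t,\qquad d_t=\lceil k/b_t^2\rceil,\qquad\zeta_t=Cb_t\sqrt k.$$

**Algorithm 1.**

*DC* publishes independent $d_t\times n$ matrices $V_{t,q}$ for $t\le T$ and $q\le\nu$. Each column independently has one nonzero entry, a fair sign in a uniformly random position.

*Worker $i$* sends one message, using independent noise throughout. For every $t$, it contains:

- the vector $\mathrm{RR}_{\varepsilon_t}(X_i)$, which becomes row $i$ of a matrix $Y_t$;
- for every $q$, the vector $u_{t,q,i}=V_{t,q}X_i+\xi_{t,q,i}$, where the coordinates of $\xi_{t,q,i}$ are Laplace with scale $b_t$.

*DC* sets $X^{(0)}=0$ and, for $t=1,\dots,T$, does the following.

1. Compute $z_{q,i}=u_{t,q,i}-V_{t,q}X_i^{(t-1)}$.
2. Let $g_{ii'}$ be the median over $q$ of $\langle z_{q,i},z_{q,i'}\rangle-2d_tb_t^2\mathbf 1\{i=i'\}$, clipped to $[-4k,4k]$.
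3. Set $\hat G_{ii'}=\operatorname{sign}(g_{ii'})(|g_{ii'}|-\zeta_t)_+$.
4. Choose $X^{(t)}$ to minimize, within additive error $1$ over $M\in\mathcal P$,
$$f(M-X^{(t-1)})-\langle\hat G(Y_t-X^{(t-1)}),M\rangle.$$

The output is $\hat X=X^{(T)}$.

All iteration takes place at DC, so the protocol has one round. Step 4 is a convex program over an explicit polytope, so the running time is polynomial.

**Theorem 3.** *Algorithm 1 satisfies $\varepsilon$-cell LDP.*

*Proof.* Changing one cell moves $V_{t,q}X_i$ by at most $2$ in $\ell_1$ norm. Each sketch therefore costs $2/b_t=\varepsilon_t/\nu$. By composition, the whole message costs $2\sum_t\varepsilon_t<\varepsilon$. ∎

**Theorem 4.** *For every $X\in\mathcal P$, with probability at least $1-1/m$,*
$$\|\hat X-X\|_4^4\le Cmk^2\lambda\,\big(1+\varepsilon\ell/\sqrt k\big).$$

Together with (2) and $r\sigma_r(D)^4\le\|D\|_4^4$, this proves Theorem 1(b).

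*Proof.* Fix $t$ and condition on the randomness of the earlier stages. Then $D=X-X^{(t-1)}$ and $G=DD^\top$ are fixed, and $|D_i|^2\le4k$.

*Step 1: the Gram matrix.* We have $z_{q,i}=V_{t,q}D_i+\xi_{t,q,i}$, so each statistic in step 2 of the algorithm has mean $G_{ii'}$. It is a sum of three kinds of terms.

- The term $\langle VD_i,VD_{i'}\rangle$ has variance at most $2|D_i|^2|D_{i'}|^2/d_t$, since two columns collide with probability $1/d_t$ and have independent signs.
- The terms linear in the noise have variance at most $Ckb_t^2$.
- The term quadratic in the noise has variance at most $Cd_tb_t^4$.

If $b_t^2\le k$, the total variance is at most $Ckb_t^2$. By Chebyshev's inequality, each statistic is within $\zeta_t$ of $G_{ii'}$ with probability at least $0.9$. By Hoeffding's inequality, the median is within $\zeta_t$ except with probability $m^{-5}$. If $b_t^2>k$, clipping alone gives error at most $8k\le\zeta_t$.

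Hence, except with probability $m^{-3}$,
$$|\hat G_{ii'}-G_{ii'}|\le2\zeta_t\quad\text{and}\quad|\hat G_{ii'}|\le|G_{ii'}|\qquad\text{for all }i,i'.\tag{3}$$

*Step 2: the convex program.* Put $H=X^{(t)}-X$ and $N=Y_t-X$. Compare the objective at $X^{(t)}$ with its value at the feasible point $X$. By (1),
$$\tfrac1{32}\|H\|_4^4\le1+\langle(\hat G-G)D,H\rangle+\langle\hat GN,H\rangle.\tag{4}$$
By (3), the first inner product is at most
$$2\zeta_t\sum_j\Big(\sum_i|D_{ij}|\Big)\Big(\sum_i|H_{ij}|\Big)\le8\zeta_tmk\ell.\tag{5}$$

*Step 3: the response noise.* The matrix $N$ is independent of $\hat G$. Given $\hat G$, write $(\hat GN)_{ij}=3\varepsilon_t^{-1}|\hat G_i|\,\omega_{ij}$. Hoeffding's inequality gives $\Pr(|\omega_{ij}|>x)\le2e^{-x^2/2}$.

For $x_0=4\sqrt{\log m}$, it follows that $\mathbb E(|\omega_{ij}|-x_0)_+\le m^{-8}$. Since $n\le mk$, Markov's inequality shows that, except with probability $m^{-6}$, every row satisfies $\sum_j(|\omega_{ij}|-x_0)_+\le k$. Then
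$$\sum_j|H_{ij}||\omega_{ij}|\le2kx_0+2k\quad\text{for all }i,$$
however $H$ depends on the noise. By (3), $\sum_i|\hat G_i|\le\sqrt m\,\|G\|_F=\sqrt m\,\|D\|_4^2$. Therefore
$$\langle\hat GN,H\rangle\le C\varepsilon_t^{-1}k\sqrt{m\log m}\;\|D\|_4^2.\tag{6}$$

*Step 4: the recursion.* Since $T\le m$, these events hold at all stages with probability at least $1-1/m$. Put
$$S^2=mk^2\lambda(1+\varepsilon\ell/\sqrt k),\qquad a_t=\max\{1,\ \|X^{(t)}-X\|_4^2/S\}.$$
Inequalities (4)–(6) give $a_t^2\le C2^{T-t}a_{t-1}$. Also $a_0^2\le\ell$, because $\|X\|_4^4\le\|X\|^2\|X\|_F^2\le mk^2\ell$. Thus
$$\log a_T\le2^{-T}\log a_0+\sum_{s\ge0}2^{-s-1}\log(C2^s)\le C.\qquad∎$$

### B. Truth Inference

Split the budget into three equal parts, all used in the same round. The first yields an estimate $\hat A\in\mathcal P$ of the participation matrix. The other two yield $Y^X=\mathrm{RR}_{\varepsilon/3}(X)$ and $Y^A=\mathrm{RR}_{\varepsilon/3}(A)$. For task $j$, DC computes
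$$w_j=\hat A\hat A^\top\hat A_{\cdot j},\qquad\hat\mu_j=\frac{\langle w_j,Y^X_{\cdot j}\rangle}{\langle w_j,Y^A_{\cdot j}\rangle}.$$
The ratio is clipped to $[-1,1]$, and set to zero if it is undefined.

Let $\lambda'=\lambda(1+\varepsilon\ell/\sqrt k)$ if $\hat A$ comes from Algorithm 1. Let $\lambda'=\lambda\log(2\ell)$ if it comes from Theorem 2.

**Theorem 5.** *For every participation matrix $A\in\mathcal P$ and every $\tau>0$,*
$$\mathbb E[\mathrm{MAE}]\le C\Big(\frac{\#\{j:\tau_j<\tau\}}n+\frac1\tau\sqrt{\frac{\bar\tau\lambda'}\ell}\Big).$$
*The protocol does not need to know $\tau$ or $\bar\tau$.*

*Proof.* Call the second term $\Delta$. If $\tau>2\bar\tau$, the first term is at least $1/2$. Since $\mathrm{MAE}\le2$, we may assume $\tau\le2\bar\tau$ and $\Delta\le1$. Then
$$\lambda'\le4\ell\bar\tau,\qquad\Delta\ge\frac c{\varepsilon\sqrt{\tau\ell}}\ge\frac cm.$$
We may therefore ignore the failure event of the recovery theorem, and fix $\hat A$ with $\|\hat A-A\|_4^4\le Cmk^2\lambda'$.

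Since $\|A\|_4^4=mk^2\ell\bar\tau$, we have $\|\hat A\|_4\le C\|A\|_4$. Hölder's inequality for Schatten norms gives
$$\|\hat A^\top\hat A-A^\top A\|_F^2+\|\hat A^\top A-A^\top A\|_F^2\le C\|A\|_4^2\|\hat A-A\|_4^2\le Cn\Delta\,\tau k\ell^2.$$

Put $v_j=A^\top A_{\cdot j}$, so that $|v_j|^2=\tau_jk\ell^2$. Call $j$ *good* if $\tau_j\ge\tau$ and both $\hat A^\top\hat A_{\cdot j}$ and $\hat A^\top A_{\cdot j}$ are within $|v_j|/4$ of $v_j$. By the last display, at most $Cn\Delta$ tasks with $\tau_j\ge\tau$ are not good.

For a good task,
$$\beta:=\langle w_j,A_{\cdot j}\rangle=\langle\hat A^\top\hat A_{\cdot j},\hat A^\top A_{\cdot j}\rangle\ge\tfrac7{16}|v_j|^2,\qquad|w_j|\le\tfrac54\sqrt{k\ell}\,|v_j|.$$
The weights are independent of the answers and of the noise in $Y^X$ and $Y^A$. So the numerator of $\hat\mu_j$ is $\mu_j\beta+e_1$ and the denominator is $\beta+e_2$, where $e_1,e_2$ are centered with standard deviations at most $9|w_j|/\varepsilon$.

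Separating the cases $|e_2|\le\beta/2$ and $|e_2|>\beta/2$ gives $|\hat\mu_j-\mu_j|\le(2|e_1|+6|e_2|)/\beta$. The expectation is at most $C/(\varepsilon\sqrt{\tau\ell})\le C\Delta$. ∎

For example, let all overlaps be of constant order, and take $\varepsilon=1$, $\ell\approx\log^2m$ and $k=\ell^2$. The density is about $(\log^2m)/m$, yet the expected MAE is $O(1/\sqrt{\log m})$ in polynomial time. A plain average of perturbed answers has standard deviation of order $\sqrt m/\log^2m$.

## VI. Comparison with Arbitrary Protocols

### A. Setup

The hard inputs have cells in $\{\mathrm{NULL},+1,-1\}$. Let $\mathsf N$ be the channel that keeps a symbol with probability $\gamma=1-e^{-\varepsilon}$ and otherwise outputs a uniform one. The following lemma adapts an argument of Kairouz, Oh and Viswanath [12].

**Lemma 2.** *Choose a set of cells in one column and fix all other cells. The transcript of any private protocol can be simulated from independent applications of $\mathsf N$ to the chosen cells.*

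*Proof.* For almost every transcript $\pi$, its density as a function of the chosen cells is either zero or a product $\prod_ig_i(x_i)$ in which each factor varies by a ratio of at most $e^\varepsilon$.

As an operator on functions of one symbol, $\mathsf N$ has inverse $g\mapsto(g-e^{-\varepsilon}\bar g)/\gamma$, where $\bar g$ is the average of $g$. Hence $\mathsf N^{-1}g_i\ge0$.

Applying $\mathsf N^{-1}$ in every coordinate therefore turns the transcript density into a nonnegative function $K(\pi\mid y)$. It integrates to one in $\pi$, because $\mathsf N^{-1}1=1$. So $K$ is the required simulator. ∎

Consider a *team* of $h$ cells passed through $\mathsf N$. Let $P_\varnothing$ be the output law when all cells are NULL. Let $P_v$ be the law when one uniformly random cell holds a sign with mean $v$ and the rest are NULL.

Under $P_\varnothing$, the ratio $dP_v/dP_\varnothing$ is an average of $h$ independent terms. Every transition probability of $\mathsf N$ is at least $1/(3e)$, and distinct rows of $\mathsf N$ have squared distance $2\gamma^2\le2\varepsilon^2$. Computing variances, and using $dP_v/dP_\varnothing\ge1/(3e)$ for the second bound, gives
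$$\chi^2(P_{\pm1}\|P_\varnothing)\le17\varepsilon^2/h,\qquad\chi^2(P_\delta\|P_{-\delta})\le140\,\delta^2\varepsilon^2/h.\tag{7}$$

Both lower bounds use the following construction. Take $LQwh\le m$ workers and divide them into $L$ *layers*. Divide each layer into $Q$ *groups*, and each group into $w$ teams of $h$ workers. A *random task* independently chooses one uniform group in each layer. It is answered by one uniform member of each team in each chosen group.

### B. Matrix Recovery

**Theorem 6.** *Theorem 1(c) holds.*

*Proof.* Since $1\le r\le cm$, we may assume that $m$ exceeds any absolute constant.

*Step 1: parameters.* For a large constant $C_1$ and a small constant $c_1$, set
$$w=\max\{1,\lfloor c_1\varphi_r\rfloor\},\quad h=\lceil C_1w/\lambda\rceil,\quad L=\lfloor\ell/w\rfloor,\quad Q=\lfloor m/(Lwh)\rfloor.$$
For large $m$ we have $h\le w\le\ell$. Hence $Lwh\le\ell^2$, and $Q\ge\max\{L,m^{1/3}/2\}$. Also
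$$m/(2\ell)\le Qh\le2m/\ell.$$
Either $w=h=1$, or $wh\le w+C_1w^2/\lambda\le(c_1+C_1c_1^2)m/r$. The number of groups is $R=LQ\ge m/(2wh)$. By taking $c_1$ and $c$ small, we can make $R/r$ larger than any given absolute constant.

Let the first $n'=\lfloor n/40\rfloor$ tasks be independent random tasks, with all answers equal to $1$. Leave the other tasks empty. Column sums are at most $\ell$. Each row sum is binomial with mean at most $k/20$, so it exceeds $k\ge\log m$ with probability at most $(e/20)^k\le m^{-1.9}$. Thus $X\in\mathcal P$ with probability at least $0.99$.

*Step 2: the choices stay hidden.* Consider the group chosen by one task in one layer. It is independent of all cells outside that layer's part of that column. Condition on those cells and apply Lemma 2.

By (7), each possible choice gives a law within Kullback–Leibler divergence $17w\varepsilon^2/h$ of the all-NULL law. So the mutual information between the choice and the transcript is at most
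$$17w\varepsilon^2/h\le17(\log m)/C_1\le(\log Q)/200.$$
By Fano's inequality, any guess of this choice is correct with probability at most $0.01$.

Include $\hat X$ in the transcript. Draw $X'$ independently from the conditional law of $X$ given the transcript. Let $B,B'\in\{0,1\}^{R\times n}$ record the groups chosen in $X$ and $X'$. Each choice in $X'$ is a guess of the corresponding choice in $X$. With probability at least $0.98$, at most half of the $n'L$ choices agree, and then
$$\|B-B'\|_F^2\ge n'L=Rb,\qquad\text{where }b=n'/Q.\tag{8}$$

*Step 3: the difference has many large singular values.* The inner product of two distinct nonempty columns of $B$ is $\mathrm{Bin}(L,1/Q)$. Since $L\le Q$ and $R\le80n'$,
$$\mathbb E\|B\|_4^4=\mathbb E\|B^\top B\|_F^2\le n'L^2+2n'^2L/Q\le82Rb^2.$$
The same holds for $B'$. So $\|B-B'\|_4^4\le C_2Rb^2$ with probability at least $0.99$, where $C_2$ does not depend on the earlier constants.

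Arrange that $R\ge8C_2r$. By Cauchy–Schwarz, the largest $2r$ squared singular values of $B-B'$ sum to at most $Rb/2$. There are at most $R$ nonzero singular values, so (8) gives $\sigma_{2r}(B-B')^2\ge b/2$.

Sum the rows within each group and divide by $\sqrt{wh}$. This map is a contraction, and it sends $X$ to $\sqrt{w/h}\,B$. Therefore, with probability at least $0.97$,
$$\sigma_{2r}(X-X')^2\ge\frac{wn'}{2Qh}\ge\frac{wk}{320}.$$

By Weyl's inequality, $\sigma_{2r}(X-X')\le\sigma_r(\hat X-X)+\sigma_r(\hat X-X')$. The two terms on the right have the same law. Hence, with probability at least $0.47$, both $X\in\mathcal P$ and $\sigma_r(\hat X-X)^2\ge wk/1280$ hold. Since $w\ge c_1\varphi_r/2$, some fixed $X\in\mathcal P$ has the claimed property. ∎

### C. Truth Inference

**Theorem 7.** *Let $m\ge C$, $4\le\ell\le m^{1/3}$, $k\ge C\log m$ and $2^{-14}/\ell\le\tau\le2^{-14}$. For every private protocol there is an instance with $\tau_j\ge\tau$ for all $j$ and $\bar\tau\le C\tau$ on which*
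$$\mathbb E[\mathrm{MAE}]\ge c\min\Big\{1,\ \frac1{\varepsilon\sqrt{\tau\ell}}\Big\}.$$
*If $\tau\ell\le c\lambda$, there is such an instance with $\mathbb E[\mathrm{MAE}]\ge c$.*

*Proof.* Use $n$ independent random tasks, with
$$L=1,\qquad w=\lfloor\ell/4\rfloor,\qquad h=\lfloor2^{-14}/\tau\rfloor\le\ell,\qquad Q=\lfloor m/(wh)\rfloor\ge m^{1/3}.$$

*The pattern.* Each worker in the construction has expected workload in $[k/8,k/2]$. By Chernoff's bound, all these workloads lie in $[k/16,k]$ with probability at least $0.99$. Each group then has at most $hk$ tasks. Cauchy–Schwarz gives $|A^\top A_{\cdot j}|^2\ge(wk/16)^2/(hk)$, so $\tau_j\ge2^{-14}/h\ge\tau$. Moreover,
$$\mathbb E\bar\tau\le\frac{w^2+(n/Q)(w/h+w^2/h^2)}{k\ell^2}\le\frac3h.$$
Thus $A\in\mathcal P$ has the required overlaps with probability at least $0.98$.

*The truths.* Let the $\mu_j$ be independent and uniform on $\{\pm\delta\}$, and let the answers be signs with mean $\mu_j$. Fix $j$, condition on the other columns, and apply Lemma 2. We claim that the output laws for $\mu_j=\delta$ and $\mu_j=-\delta$ are within total variation $0.1$ in both of the following cases.

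First let $\delta=c\min\{1,1/(\varepsilon\sqrt{\tau\ell})\}$. Even given the chosen group, (7) bounds the divergence between the two laws by $140w\delta^2\varepsilon^2/h\le0.02$. Pinsker's inequality gives the claim.

Next let $\tau\ell\le c\lambda$ and $\delta=1$. Relative to an all-NULL column, each law has a likelihood ratio that is an average of $Q$ independent terms. Its $\chi^2$ divergence is therefore at most
$$(1+17\varepsilon^2/h)^w/Q\le m^{1/6}/m^{1/3}.$$
For large $m$, the triangle inequality gives the claim.

In both cases, $|\hat\mu_j-\mu_j|\ge\delta$ with probability at least $0.45$. This event occurs together with a valid pattern with probability at least $0.43$. Averaging over $j$ and over the instances finishes the proof. ∎

For this class of patterns and $k\ge\varepsilon^2\ell^2$, Theorems 5 and 7 show that a sufficiently small constant MAE takes $\Theta(\log m/(\tau\varepsilon^2))$ answers per task. The choice $\tau=2^{-14}/\ell$ shows that no mechanism is accurate on every sparse pattern.

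## VII. Related Work

The closest work is [1], which supplies the privacy model, the one-round requirement and the goal of insensitivity to sparsity. Beimel et al. [2] prove the square-root lower bound for local sums. Zhou et al. [3] obtain optimal worst-case aggregation of sparse vectors when one entry is protected. Nikolov and Tang [13] show that unbiased mechanisms cannot benefit from favorable inputs. Our estimators are biased, and they exploit similarities between workers.

Cell LDP also appears as record-level federated privacy [14] and as edge LDP for graphs. Hehir et al. [15] prove consistency of spectral clustering after randomized response for block models whose degrees exceed the square root of the number of vertices. Chen and Peng [16] study interaction in subgraph counting. With a trusted curator, Eliáš et al. [9] release cuts, and Liu et al. [17] obtain operator-norm error roughly proportional to the maximum degree. We know of no earlier characterization of the error spectrum for arbitrary sparse matrices in the local model.

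Butucea and Ingster [18] show that exhaustive search detects one small submatrix below the noise level. Ma and Wu study the computational barrier in that problem [19], and minimax rates for unitarily invariant norms under submatrix sparsity [20]. Here the support may be spread over the whole matrix. The pairing of entrywise noise bounds with $\ell_1$ constraints in Theorem 4 follows the Dantzig selector [21]. Repeated private refinement of an estimate appears in CoinPress [22].

## VIII. Conclusion

We determined the optimal error spectrum for recovering a sparse answer matrix under cell LDP, and showed that one round attains it. The recovered participation pattern lets the requester discount workers who probably skipped a task. This makes the cost of truth inference depend on overlap.

Three questions remain. For $k\ll\varepsilon^2\ell^2$, we attain the optimal spectrum only by exhaustive search. Above the threshold for truth inference, our MAE bounds differ by a factor $\sqrt{\log m}$ even in the polynomial-time range. Finally, we have not determined the optimal error when workers outnumber tasks.
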